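# Characteristic Sets for k-Acceptable Languages over Lattices: Logarithmic, Doubly Logarithmic, or No Dependence on the Alphabet

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-DFA has at most k edges per state, each labelled by an interval of an ordered alphabet. Jitpattanakul and Surarerks state that its language has a characteristic set of size O(n³k), where n is the number of states, however large the alphabet is. We determine how much of this independence survives when the alphabet is a finite lattice. Fix k ≥ 2 and n ≥ 3, and let the learner know k, the lattice and the kind of automaton. In the worst case over lattices with at most σ letters, the optimal size is Θ(log σ) for unrestricted k-DFAs. It is Θ(log log σ) when the edges leaving each state are pairwise disjoint. When those edges cover the alphabet, size O(n³k + n²k⁷) suffices on every finite lattice. The lower bounds hold for all learners, regardless of running time.

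## 1. INTRODUCTION

Grammatical inference seeks to recover a representation of a language from labelled strings. One measure of the data needed is the size of a characteristic set: a sample whose presence forces a correct answer, whatever other correct examples accompany it. The idea comes from Gold [1] and was formalized by de la Higuera [2]. Oncina and García [3] gave polynomial characteristic sets for their state-merging algorithm RPNI.

For ordered alphabets, de la Higuera [4] proposed k-edge deterministic finite automata (k-DFAs), whose languages are called k-acceptable. Jitpattanakul and Surarerks [5] state a bound of O(n³k) on characteristic sets for their algorithm KRPNI. Its point is that k replaces the size of the alphabet. Their examples use a total order, but their definition allows any partial order.

Later work has confirmed independence of the alphabet for total orders. Fisman, Frenkel and Zilles [6] obtained polynomial characteristic sets for symbolic automata over monotonic algebras, and Habermehl and Loulergue [7] obtained smaller ones. Mens and Maler [8] considered products of chains in a query model. For sets rather than languages, Gao et al. [9] gave dimension-free teaching bounds for certain disjoint unions of Euclidean objects.

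This paper treats all finite lattices. Three kinds of k-DFA that are essentially the same on a chain turn out to behave differently. The table gives the worst case over lattices with at most σ letters, for k ≥ 2, n ≥ 3 and σ ≥ max(16, k²).

| Edges leaving a state | Upper bound | Lower bound for every learner |
|---|---|---|
| unrestricted, as in [5] | O(n³k + n²k³ log σ) | Ω(n²k log σ) |
| pairwise disjoint | O(n³k + c_k n² log log σ) | Ω(n²k log log σ) |
| covering the alphabet | O(n³k + n²k⁷) | |

Here c_k depends only on k. The lower bounds show that the statement of [5] cannot hold for all partial orders. The first row is elementary. The main results are the exact doubly logarithmic rate in the second row and the polynomial, alphabet-free bound in the third.

Section 2 fixes definitions, and Section 3 describes the learner. Section 4 constructs the characteristic sets and proves the bounds. Section 5 discusses their scope, and Section 6 concludes.

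## 2. PRELIMINARIES

### 2.1 Basic Definitions and Notations

Logarithms are binary, and [r] = {1, …, r}. The alphabet Σ is a finite lattice with at least two letters, with join ∨ and meet ∧. For a ≤ b, the *interval* [a,b] is the intersection of its *filter* {x : a ≤ x} and its *ideal* {x : x ≤ b}. Intervals are closed under ∨ and ∧. A *covering pair* is a pair y < z with no letter strictly between them.

A *crown* of size m consists of pairs (a_i, b_i), i ∈ [m], such that a_i ≤ b_j exactly when i ≠ j. The *breadth* β of Σ is the largest size of a crown. It is unchanged when the order is reversed. Different subsets of the a_i have different joins, so 1 ≤ β ≤ log |Σ|. Throughout, we put

ℓ = ⌊log β⌋ + 1 ≤ log log |Σ| + 1.

A family of sets, or of partial {0,1}-valued functions, *shatters* Y if it realizes every assignment Y → {0,1}. Its *VC dimension* is the largest size of a shattered set.

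### 2.2 k-Acceptable languages and three kinds of k-DFA

A *k-DFA* has finitely many states, an initial state and a set of accepting states. At most k edges leave each state, each labelled by an interval. Edges from one state to different targets have disjoint labels. A string is accepted if its run exists and ends in an accepting state.

The k-DFA is *disjoint* if any two edges leaving a state have disjoint labels. It is *complete* if the labels leaving each state cover Σ. On a chain, overlapping edges can be merged, and completion needs one more state and at most 2k+1 edges per state.

Each kind of automaton has a class of *guards*:

- An *unrestricted guard* is a union of at most k intervals.
- A *disjoint guard* is a union of at most k pairwise disjoint intervals.
- A *complete guard* is a set C such that Σ is covered by at most k intervals, each contained in C or disjoint from C.

**Example.** Take the pentagon, with ⊥ < y < a < ⊤ and ⊥ < b < ⊤. The disjoint intervals [⊥,a] and [b,⊤] cover it. The disjoint intervals [⊥,b] and [a,⊤] miss only y. These two guards differ although they use the same four endpoints.

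### 2.3 Characteristic sets and teaching

A *sample* S is a finite set of strings labelled positive or negative. Its *size* is their total length.

**Definition 1 (characteristic set).** A sample CS consistent with L is *characteristic* for L and a learner if the learner returns an automaton for L on every sample S ⊇ CS consistent with L.

We also use samples of single letters. The members of a family of guards that are consistent with such a sample are its *survivors*.

**Definition 2.** For a class 𝒞 of guards, τ(𝒞) is the least g such that every nonempty subfamily has a sample of at most g letters with exactly one survivor.

This is the recursive teaching dimension [10]. We use three published facts.

**Fact 1 (Sauer–Shelah [11]).** If r ≥ d ≥ 1, a family of subsets of [r] with VC dimension less than d has at most r^d members.

**Fact 2 (Hu et al. [12]).** A finite class of VC dimension v has τ ≤ 40v².

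**Fact 3 (Alon et al. [13]).** Let a class of partial functions on r ≥ 2 points have VC dimension at most D, where D ≥ 1. Its members can be extended to total functions so that at most 2^{O(D log² r)} distinct functions occur.

## 3. LEARNING K-ACCEPTABLE LANGUAGES OVER LATTICES

The learner first identifies the states and then decodes their guards, a division of labour also used in [6]. The decoder is the standard one for recursive teaching.

**Lemma 1.** Each C ∈ 𝒞 has a consistent sample T(C) of at most τ(𝒞) letters such that one fixed decoder recovers C from every consistent sample containing T(C).

*Proof.* List 𝒞 by repeatedly removing a guard C that is the only survivor, among the remaining guards, of a sample T(C) of at most τ(𝒞) letters. The decoder returns the last guard in the list that is consistent with its input. ∎

Say that S *separates* x and x′ if, for some w, it contains xw and x′w with opposite labels. Fix any total ordering of the letters. Given S, the learner proceeds as follows.

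1. **States.** Scan the prefixes of S in length-lexicographic order. Keep a prefix if it is separated from all those already kept. The kept set U is the state set. The null string is initial, and u ∈ U is accepting if it is a positive example.
2. **Successors.** Put v in N(u) if, for some letter a, the string ua is separated from every member of U∖{v}. Call a state *dead* if it reaches no accepting state in the resulting graph.
3. **Guards.** Record that a leads from u to v ∈ N(u) whenever ua is separated from every member of N(u)∖{v}. For each non-dead v ∈ N(u), apply Lemma 1 to the letters recorded at u, treating those that lead to v as positive. Letters in none of the decoded guards lead to the dead state.
4. **Edges.** At each state, find at most k edges of the required kind that realize these transitions. Transitions to the dead state may be omitted unless completeness is required.

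If a step fails, the learner returns an arbitrary k-DFA.

## 4. CHARACTERISTIC SETS FOR K-ACCEPTABLE LANGUAGES OVER LATTICES

### 4.1 Construction

Let L be recognized by an n-state k-DFA of one of the three kinds, with guard class 𝒞. Write x ≡ x′ if xw ∈ L ⇔ x′w ∈ L for all w. There are at most n+1 classes. Let U consist of their least members. For distinct v, v′ ∈ U, fix a shortest distinguishing suffix w_{vv′} = w_{v′v}. All these strings have length at most n.

Let G(u,v) = {a : ua ≡ v} and N(u) = {v ∈ U : G(u,v) ≠ ∅}. Then |N(u)| ≤ k+1. For non-dead v, the set G(u,v) is a union of labels leaving the state reached by u, and it belongs to 𝒞.

The sample CS contains the following strings, correctly labelled:

- (i) v and vw_{vv′}, for all v ∈ U and v′ ∈ U∖{v};
- (ii) uaw_{vv′}, for u ∈ U, v ∈ N(u), one chosen a ∈ G(u,v), and all v′ ∈ U∖{v};
- (iii) uaw_{vv′}, for u ∈ U and each letter a in the samples T(G(u,·)) of its non-dead successors, where v ≡ ua and v′ ranges over N(u)∖{v}.

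**Lemma 2.** CS is characteristic for L and has size O(n³k + n²k²τ(𝒞)).

*Proof.* A consistent sample never separates equivalent strings. With (i), induction along the scan shows that Step 1 keeps exactly U and labels it correctly. With (ii), Step 2 finds exactly N(u). Every record in Step 3 is correct, and by (iii) the records include the samples required by Lemma 1. Thus all transitions are recovered. Step 4 succeeds because the edges of the target automaton provide a solution.

There are O(n²k + nk²τ(𝒞)) strings, each of length at most 2n+1. ∎

It remains to bound τ for each class of guards.

### 4.2 Depth of a family

Let 𝒢 be a finite family of objects, each carrying a subset of Σ. For Y = (y_1, …, y_d) ∈ Σ^d, the *pattern* of an object is the set of indices i for which its subset contains y_i. Let 𝒢[Y,P] be the subfamily with pattern P ⊆ [d].

**Definition 3.** We have depth_{d,K}(𝒢) = 0 exactly when 𝒢 is empty. We have depth_{d,K}(𝒢) ≤ h+1 exactly when, for every Y ∈ Σ^d, some 𝒢[Y,P] is a union of K subfamilies of depth at most h.

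By induction, depth is finite and depends only on which sets are carried. It does not increase when we pass to a subfamily or increase d or K. For an integer c ≥ 1, call 𝒢 *c-tame* if depth_{c,c}(𝒢) ≤ cℓ.

For K = 1, depth is a shifted form of the op-rank of Guingona and Hill [14]. The next lemma follows the counting argument of Chase and Freitag [15].

**Lemma 3.** Let depth_{d,K}(𝒢) ≤ h with h ≥ 1, and let Y ∈ Σ^r with r ≥ d. One can delete at most Kr^d subfamilies of depth at most h−1 so that the remainder has at most r^d patterns on Y.

*Proof.* For each set of d positions, delete the pattern class supplied by Definition 3. The remainder shatters no d positions, so Fact 1 applies. ∎

**Lemma 4.** For all c and s there is c′, independent of Σ, with the following properties.

(a) A union of at most cℓ families, each c-tame, has depth_{c′,1} ≤ c′ℓ.

(b) Suppose each object carries s sets, and the family is c-tame for each of the s choices. Then it is c′-tame for any fixed Boolean combination of these sets.

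*Proof.* (a) Choose r ≥ c with 2^r ≥ 4r^c, and put B = 4cr^c. Give a nonempty family the weight B^h, where h is its depth_{c,c}. Let w(𝒢) be the least total weight of a cover of 𝒢 by nonempty subfamilies.

Given Y ∈ Σ^r, apply Lemma 3 to each member of an optimal cover. The deleted subfamilies have total weight at most w(𝒢)/4. Each remainder meets at most a quarter of the pattern classes. By averaging, some P satisfies w(𝒢[Y,P]) ≤ w(𝒢)/2.

Nonempty families have w > 1, so depth_{r,1}(𝒢) ≤ ⌈log w(𝒢)⌉ for nonempty 𝒢. The given union has w ≤ cℓB^{cℓ}, which proves (a).

(b) Choose r ≥ c with 2^r > r^{cs}, and put K = scr^c. We show by induction that depth_{r,K} for the combination is at most the sum of the s values of depth_{c,c}. This is clear for the empty family.

Otherwise, given Y ∈ Σ^r, apply Lemma 3 for each of the s choices. This deletes at most K subfamilies, each with a smaller sum. The remainder has at most r^{cs} joint patterns, so it misses some pattern of the combination. The class of that pattern is covered by the deleted subfamilies, which completes the induction. ∎

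### 4.3 Disjoint guards

A *system* is a collection of at most k pairwise disjoint intervals, called its *parts*. It is consistent with a sample if its union is. For a family 𝒱 of systems and a letter u, let 𝒱_u consist of the systems that have a part containing u. Each such system carries the ideal of that part.

A positive example does not reveal which part contains it. The next lemma overcomes this difficulty: if 𝒱_u is deep, a short sample forces a positive example into a part whose ideal lies outside a given shallow family.

**Lemma 5.** Given k and d, put r = d + kd²2^d + 1 and K = (k+1)^{2^r}. Let 𝒯 be a family of sets with depth_{d,1}(𝒯) ≤ h, where h ≥ 1. Suppose that depth_{r,K}(𝒱_u) > k(h+ℓ). Then there is a sample T of at most kh(d+1) letters such that:

1. T has a survivor in 𝒱, and all its positive letters are strictly above u;
2. every system consistent with T has a part that contains a positive letter of T and whose ideal is not in 𝒯.

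*Proof.* In each system of 𝒱_u, number the parts [a_q,b_q] so that u ∈ [a_1,b_1]. The *label* of a letter is the number of the part containing it, or 0 if there is none.

Put H = k(h+ℓ). Starting from 𝒢 = 𝒱_u, we make at most H moves, each of which shrinks 𝒢. After j moves we will have depth_{r,K}(𝒢) > H−j, so 𝒢 stays nonempty. Before move j ≤ H, Definition 3 then provides Y = (y_1, …, y_r) with this property:

(∗) For every P ⊆ [r], any division of 𝒢[Y,P] into at most K pieces has a piece of depth greater than H−j.

*The first move.* Since 𝒢[Y,∅] is nonempty, y_1 ≰ u. Replace 𝒢 by 𝒢[Y,[r]] and put x = u ∨ y_1 > u. From now on, the current letter x lies in part 1 of every member of 𝒢.

*Later moves.* For π ⊆ [r], let x_π = x ∨ ⋁_{i∈π} y_i. Divide each 𝒢[Y,P] according to the labels of these 2^r letters. By (∗), some piece 𝒢_P has depth greater than H−j. Write f_P(π) for the common label of x_π in that piece. Then

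f_P(π) = 1 if and only if π ⊆ P.

The move replaces 𝒢 by one of the pieces 𝒢_P, chosen as follows.

**Case 1: there are P, P′, π, π′ and q ≥ 2 with f_P(π) = f_{P′}(π′) = q and f_P(π′) = f_{P′}(π) = 1.**

Let α_q(𝒢) be the largest size of a crown formed by pairs (a_q,b_1) of members of 𝒢. Every member of 𝒢_P has a_q ≰ b_1. Otherwise a_1 ∨ a_q would be below both b_1 and x_π ≤ b_q, and would lie in two parts. The same holds in 𝒢_{P′}, so α_q is positive on both pieces.

Take a system from each piece, and use primes for the one in 𝒢_{P′}. Then

a_q ≤ x_π ≤ b′_1 and a′_q ≤ x_{π′} ≤ b_1.

Hence a crown from one piece and a crown from the other together form a crown. This gives

α_q(𝒢) ≥ α_q(𝒢_P) + α_q(𝒢_{P′}).

Keep the piece with the smaller value, leave x unchanged, and add no examples. This at least halves α_q and increases none of the other values. All values are at most β, so Case 1 occurs at most (k−1)ℓ times.

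**Case 2: Case 1 does not apply.**

Fix π ⊆ [r]. Call Z ⊆ [r]∖π *bad for π* if |Z| ≤ d and f_{[r]∖Z}(π∪{i}) ≠ 0 for some i ∈ Z. This label is some q ≥ 2.

Suppose two disjoint bad sets Z, Z′ had witnesses i, i′ with the same q. Then Case 1 would hold for [r]∖Z, [r]∖Z′, π∪{i} and π∪{i′}. So a maximal collection of disjoint bad sets has fewer than k members. Its union E(π) has at most kd elements and meets every bad set.

Choose a random sequence of d distinct indices from [r]. Fix a set of positions, and let π be the set of indices found there. The index at any other given position lies in E(π) with probability at most kd/(r−d). There are at most d2^d such events, and kd²2^d < r−d. Hence there is D ⊆ [r] with |D| = d such that, for every π ⊆ D, the set D∖π misses E(π) and so is not bad for π.

We may now choose *any* π ⊆ D and do the following:

- keep 𝒢_P for P = [r]∖(D∖π);
- add x_π to T as positive, and add x_π ∨ y_i as negative for each i ∈ D∖π;
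- replace x by x_π.

All members of 𝒢_P are consistent with these examples, because π ⊆ P and D∖π is not bad for π.

*Choosing π.* Group the Case 2 moves into k consecutive phases of h moves each. At the start of each phase put 𝒯′ = 𝒯. At each Case 2 move, choose a pattern π on (y_i)_{i∈D} that lowers depth_{d,1}(𝒯′), and restrict 𝒯′ to that pattern. If 𝒯′ is already empty, choose any π. At the end of the phase 𝒯′ is empty.

Altogether there are at most 1 + (k−1)ℓ + kh ≤ H moves. The size bound and assertion 1 follow.

For assertion 2, take any system consistent with T. The positive letters form a nondecreasing sequence, and each part contains a consecutive block of it. The part therefore changes at most k−1 times, so the positive letters of some phase all lie in one part [a,b].

Consider any Case 2 move of that phase. Since x_π ∈ [a,b], we have y_i ≤ b for i ∈ π. Since x_π ∨ y_i is negative, we have y_i ≰ b for i ∈ D∖π. So the ideal of [a,b] shows every pattern chosen in the phase, and no member of 𝒯 does. ∎

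**Lemma 6.** For every k there is a constant c(k) such that, on every finite lattice, the disjoint guards have τ ≤ c(k)ℓ.

*Proof.* All constants in this proof depend only on k, and "tame" means c-tame for such a constant. Take a nonempty family of disjoint guards and fix one system for each.

We first build a sample in rounds. Let 𝒲 be its current survivors and A its positive letters. After i rounds we maintain that:

- the sample has O(ℓ) letters and 𝒲 is nonempty;
- 𝒲_x is tame for every x ∈ A;
- every survivor has at least i parts meeting A.

Let 𝒯 consist of the ideals of all parts of survivors that meet A. By Lemma 4(a), depth_{d,1}(𝒯) ≤ h, where h = dℓ and d is a constant. Take r and K from Lemma 5. If depth_{r,K}(𝒲_u) ≤ k(h+ℓ) for every letter u, stop.

Otherwise choose a **maximal** letter u violating this inequality, and add the sample of Lemma 5. Its positive letters x are strictly above u, so their families 𝒲_x are tame by maximality. Every new survivor has a part that contains a new positive letter and whose ideal is outside 𝒯. That part does not meet the old set A. The three conditions now hold for i+1.

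There can be at most k rounds, so the constants remain bounded in terms of k. When the process stops, 𝒲_u is tame for every u.

Next apply the same process to the survivors with the order of Σ reversed. Tameness passes to subfamilies. Thus, after O(ℓ) examples in all, both the ideals and the filters of the surviving parts containing any given letter u are tame. By Lemma 4(b), these parts themselves form a tame family.

It follows that all surviving parts, together with ∅, form a tame family. Indeed, on any Y we can choose a pattern containing the index 1, which leaves only parts containing y_1. Pad each system with empty sets to k parts. Lemma 4(b) and then Lemma 4(a) show that the surviving guards have depth_{e,1} ≤ eℓ for a constant e.

While the survivors shatter some e letters, add those letters with a pattern that lowers this depth. Shattering ensures that a survivor remains. After at most eℓ such steps the VC dimension is below e. By Fact 2, at most 40e² further examples leave exactly one survivor. ∎

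### 4.4 Complete guards

For each complete guard C, fix a cover of Σ by at most k intervals, each *positive* (inside C) or *negative* (outside C). A step of a chain is a *change* for a family 𝒲 if some member of 𝒲 contains exactly one of its two letters.

**Lemma 7.** Every nonempty family of complete guards has a sample of at most 2k² letters whose family of survivors is nonempty and has at most k² changes along every chain.

*Proof.* In each guard, assign to every letter one interval of the cover that contains it. The *type* of a pair of letters is the pair of assigned intervals.

We add covering pairs y_j < z_j to the sample, for j = 1, …, t, with the two letters of each pair labelled oppositely. We maintain that these pairs have distinct types in every survivor. Hence t ≤ k².

Define φ_j(x) = 1 if x ∧ z_j ≰ y_j, and φ_j(x) = 0 otherwise. This function is monotone and does not depend on a guard. In any survivor, let (I,J) be the type of (y_j,z_j). The intervals I and J are disjoint, since one is positive and the other negative.

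- If x ∈ J, then x ∧ z_j ∈ J. The inequality x ∧ z_j ≤ y_j would put y_j in J. So φ_j = 1 on J.
- If x ∈ I and φ_j(x) = 1, the covering property gives z_j = (x ∧ z_j) ∨ y_j ≤ x ∨ y_j. Since x ∨ y_j ∈ I, this would put z_j in I. So φ_j = 0 on I.

Suppose some chain has more than t changes for the current survivors. Refine it to a maximal chain, which does not reduce the number of changes. Each φ_j increases at most once along it. So some change y < z is a covering pair with φ_j(y) = φ_j(z) for all j.

In every survivor, the type of this pair differs from all t earlier types. Add the pair, labelled according to a survivor that separates it. When no further pair can be added, every chain has at most t ≤ k² changes. ∎

**Lemma 8.** On every finite lattice, the complete guards have τ = O(k⁴ log⁶(2k)).

*Proof.* By Fact 2, it suffices to show that the survivors 𝒲 in Lemma 7 have VC dimension O(k² log³(2k)).

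In each cover, number the positive intervals within [k], and separately number the negative intervals within [k]. Unused numbers denote empty sets. For p, q ∈ [k], let F_C^{pq} be the partial function equal to 1 on positive interval p of C and to 0 on negative interval q.

*Claim: for fixed p and q, these partial functions have VC dimension O(log(2k)).*

Suppose they shatter 2s+2 letters. For each ε ∈ {0,1}^s, choose a guard realizing (0, 1, ε, ε̄), where ε̄ is the complement of ε. This gives guards C_1, …, C_M, with M = 2^s, each with two distinguished intervals.

For i ≠ j, each distinguished interval of C_i meets each distinguished interval of C_j. Call the 2M lower endpoints *generators*, with two belonging to each index. Then both generators of index i lie below both distinguished upper endpoints of C_j. Let W be the join of all generators.

For each j, let I_j be the distinguished interval of C_j that is negative if W ∈ C_j and positive otherwise. Let g_j be its lower endpoint.

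For each interval [a,b] in the cover of C_j with W ≰ b, choose a generator that is not below b. Let w_j be the join of these at most k generators. If w_j ≤ x ≤ W, then any interval of this cover containing x also contains W. So C_j treats x and W alike.

Choose distinct indices j_1, …, j_m greedily. After each choice j, discard the indices of the generators used in w_j. This yields m ≥ M/(k+1). Define a chain by

x_0 = g_{j_1} ∨ … ∨ g_{j_m},  x_i = x_{i−1} ∨ w_{j_i}.

The letter x_{i−1} is a join of g_{j_i} and generators of other indices, so it lies in I_{j_i}. On the other hand, w_{j_i} ≤ x_i ≤ W. Hence C_{j_i} separates x_{i−1} from x_i. Every step is a change, so 2^s ≤ k²(k+1). This proves the claim.

Now suppose 𝒲 shatters a set Y of r ≥ 2 letters. For each pair (p,q), extend the functions F_C^{pq} on Y by Fact 3. A letter y ∈ Y belongs to C exactly when there is p such that, for all q, the extension of F_C^{pq} equals 1 at y. Indeed, a positive interval containing y supplies such a p, while a negative interval containing y defeats every p.

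The k² extensions therefore determine C ∩ Y. Counting gives r = O(k² log(2k) log² r), and hence r = O(k² log³(2k)). ∎

### 4.5 Lattices that require many examples

**Lemma 9.** For every r ≥ 1 there is a lattice with a set Y of r letters such that, for every R ⊆ Y, the set (Σ∖Y) ∪ R is a union of two intervals. There is such a lattice with 2^r + r + 1 letters. There is also one with 2^{2^r} + r letters in which the two intervals can be chosen disjoint.

*Proof.* Write Y = {y_1, …, y_r}, and identify subsets of Y with subsets of [r].

For the first lattice, take all subsets X of [r] ordered by inclusion, and add a new bottom ⊥. Add atoms y_i, with y_i < X exactly when i ∈ X. The required intervals are [∅,[r]] and [⊥,R].

For the second, let Ω be the set of all subsets of [r], and take all subsets X of Ω ordered by inclusion. Put Ω_i = {R ∈ Ω : i ∉ R}. Add atoms y_i above ∅, with y_i < X exactly when Ω_i ⊆ X. For R ∈ Ω, use

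[∅, Ω∖{R}] and [{R}, Ω].

Each X lies in exactly one of these intervals, according to whether R ∈ X. The second contains no y_i. The first contains y_i exactly when R ∉ Ω_i, that is, when i ∈ R.

In both orders, X ∩ X′ is the meet of X and X′. The meet of y_i with any letter is y_i or the bottom. A finite order with meets and a top is a lattice. ∎

### 4.6 Size of the characteristic sets

**Theorem 1.** Fix k ≥ 1, a finite lattice Σ of breadth β, and one of the three kinds of k-DFA. For the learner of Section 3, every language recognized by an n-state automaton of that kind has a characteristic set of size

- O(n³k + n²k³ log |Σ|) in the unrestricted case;
- O(n³k + c_k n² log(2β)) in the disjoint case, where β ≤ log |Σ| and c_k depends only on k;
- O(n³k + n²k⁷) in the complete case.

*Proof.* There are at most (|Σ|²+1)^k unrestricted guards. Adding a letter on which the survivors disagree, with its minority label, at least halves their number. So τ = O(k log |Σ|) for this class. Substitute this bound and those of Lemmas 6 and 8 into Lemma 2. ∎

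**Theorem 2.** Let k ≥ 2, n ≥ 3 and σ ≥ max(16, k²). There is a lattice with at most σ letters on which, for every learner, some language of a disjoint k-DFA with at most n states requires a characteristic set of size Ω(n²k log log σ). For unrestricted k-DFAs, the same statement holds with Ω(n²k log σ).

*Proof.* Put κ = ⌊k/2⌋. Stack κ copies of the appropriate lattice of Lemma 9, each entirely above the preceding one. The result is a lattice Σ. Take the largest r for which |Σ| ≤ σ. Since σ/κ ≥ 2√σ, we have r = Ω(log log σ) in the disjoint case and r = Ω(log σ) in the unrestricted case.

Let Y contain the κr special letters. For every R ⊆ Y, the set (Σ∖Y) ∪ R is a guard of the required kind.

Fix distinct letters a and b, and put m = ⌊(n−1)/2⌋. For arbitrary R_0, …, R_{m−1} ⊆ Y, consider

L = {aⁱbx : 0 ≤ i < m, x ∈ (Σ∖Y) ∪ R_i}.

This language is recognized with states s_i and t_i, for 0 ≤ i < m, and one accepting state. The initial state is s_0. The edge [a,a] leads from s_i to s_{i+1} when i+1 < m, and [b,b] leads from s_i to t_i. At most k edges lead from t_i to the accepting state.

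We now use the averaging argument familiar from non-clashing teaching [16]. Suppose each of these languages has a characteristic set for the given learner, and fix one for each. If two languages differ only in the string aⁱby, then that string must occur in one of their two characteristic sets. Otherwise the union of those sets is consistent with both languages and forces two different answers.

Toggling y ∈ R_i pairs up all the languages. So each string aⁱby with y ∈ Y occurs in at least half of the characteristic sets. Their average size is at least

(κr/2) · ∑_{i<m} (i+2) ≥ κrm²/4.

This gives both bounds. ∎

For fixed k ≥ 2 and n ≥ 3, the two theorems give optimal worst-case sizes Θ(log σ), Θ(log log σ) and O(1) for the three kinds.

## 5. DISCUSSION

Musical alphabets, the motivation in [5], lead naturally to lattices. Pitch–duration pairs form a product of chains, and chords are ordered by inclusion. For complete automata over such alphabets, neither the resolution nor the number of coordinates affects our bound. A product of d chains has breadth at most d, so for disjoint automata the extra term is O(c_k n² log(2d)), at any resolution.

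Theorem 2 applies to KRPNI as well as to any other learner. The obstruction comes from letters with no outgoing edge. On a chain they form a few intervals, but on a lattice they can carry information that the edge count does not bound.

Our upper bounds concern data. The learners run in time polynomial in the sample size for fixed Σ and k, but they use decoding tables found by exhaustive search. They promise nothing on samples that lack a characteristic set. The constant c_k supplied by Lemma 6 grows like a tower in k, and we do not claim that the term n³k or the exponent 7 is optimal.

## 6. CONCLUSION AND FUTURE WORK

Polynomial characteristic sets independent of the alphabet exist for complete k-DFAs over every finite lattice. Without completeness, independence fails already for k = 2. For fixed k ≥ 2 and n ≥ 3, the worst-case dependence is exactly logarithmic in general and exactly doubly logarithmic for disjoint edges.

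Two questions remain. Can c_k be made polynomial in k? And, since our hard lattices are not distributive, what is the optimal size for incomplete automata over distributive lattices?
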